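\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provable training of a parsimonious neural network\\ for dynamic portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

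\begin{document}
\maketitle

\begin{abstract}
Van Staden, Forsyth and Li solve dynamic portfolio problems with one neural network for all rebalancing times. Their convergence theorem assumes a continuous optimal control, bounded wealth, a width below a small power of the sample size, and exact global minimization of a nonconvex training objective. We remove all four assumptions for convex objectives, provided the network observes a Markov state of the market. This covers all five of their objectives, including mean-variance, mean-CVaR and mean-semi-variance. We give an explicit one-pass variant of stochastic gradient descent and bound its total error, training error included, with no upper limit on the width. For smooth strongly convex losses, under an integral representation of the optimal control, the error is $O(n^{-1/2})$ after $n$ paths. For nondegenerate jump diffusions we prove, with no hypothesis on the optimal control, that convergence is uniform in the number of rebalancing events, at a polynomial rate for mean-variance and quadratic target problems. The main tool is a time-weighted variational inequality that holds for every strategy.
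\end{abstract}

\section{Introduction}

This paper concerns the computation, with a guarantee, of a neural network (NN) strategy for the multi-period portfolio problem
\begin{equation}\label{eq:intro}
V=\inf_{\xi\in\R}\ \inf_{u\in\cA}\ E\Big[F\big(W(T),\xi\big)+G\big(W(T),E[W(T)],w_0,\xi\big)\Big].
\end{equation}
Here $u$ is a constrained investment strategy, $W(T)$ is the terminal wealth it generates from $w_0$, and $\xi$ is an auxiliary variable. Quadratic target, mean-variance, mean-CVaR and mean-semi-variance problems all have this form. The last three are not separable in the sense of dynamic programming.

Van Staden, Forsyth and Li \cite{SFL} represent the whole strategy by a single NN with time among its inputs, and minimize the sample version of \eqref{eq:intro} over $n$ return paths. Their main result (Theorem 4.2 there) says that the minimal sample value tends to $V$ in probability. It requires that
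\begin{enumerate}
\item a continuous optimal feedback control exists;
\item wealth is bounded;
\item the width $\hbar$ is $o(n^{1/4})$ for one hidden layer, and $o(n^{1/6})$ for more;
\item the training algorithm returns a global minimizer.
\end{enumerate}
Those authors treat the second requirement as a convenience, suspect that the third is not sharp, and describe the fourth as very strong. Indeed, wealth is both an input and a consequence of the network. The training objective is therefore nonconvex in general, even when $F$ and $G$ are convex and only the output layer is trained.

Two lines of work bear on these requirements.
\begin{itemize}
\item The analysis of approximation and sampling errors has been refined, with the training error left as a hypothesis. Chen and Dang \cite{CD} allow discontinuities of the optimal control that are hit with probability zero. Bokanowski et al.\ \cite{BCSW} take the optimization tolerance as given. The closest quantitative result is that of He, Filipovi\'c and Gonon \cite{HFG}. For exact empirical minimizers over random-feature policies of width about $\sqrt{n/\log n}$, they obtain the rate $(\log n/n)^{1/4}$ under a Fourier representation of the benchmark policy. They need no convexity, and their constant can grow geometrically with the number of dates. Exact minimizers do need some limit on capacity, since large networks learn to anticipate their training paths \cite{RS}.
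\item Gradient iterations on the control itself, in function space, are known to converge under various structural conditions \cite{RSZ,ZL,DZ}. These results do not treat the weights of a finite network updated from single paths. Kratsios et al.\ \cite{KLLS} obtain a convex training problem by using exogenous features only, which excludes feedback from wealth.
\end{itemize}

We replace the global minimizer by an explicit algorithm and prove three results.
\begin{enumerate}[label=(\roman*)]
\item A finite-sample bound on the out-of-sample error of the trained strategy (Theorem \ref{thm:main}). It includes the training error and improves as the width grows. For smooth strongly convex losses, under a representation hypothesis similar to that of \cite{HFG}, it gives the rate $n^{-1/2}$.
\item The conclusion of \cite[Theorem 4.2]{SFL} for the computed strategy, in mean and out of sample, without requirements 1--4 (Theorem \ref{thm:valid}). Returns need not have densities, and the objective need not be smooth or strictly convex.
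\item Convergence uniformly in the number of rebalancing events for nondegenerate jump diffusions (Theorem \ref{thm:uniform}). The numbers of parameters, paths and gradient steps needed for a given accuracy then stay bounded as trading becomes more frequent. The regularity of the optimal control that this requires is proved, not assumed.
\end{enumerate}
In exchange, the objective must be convex and the inputs must contain a Markov state of the market. We also modify backpropagation and the output layer, although Remark \ref{rem:softmax} restores a softmax output. Nothing is claimed for nonconvex objectives or for the unmodified gradient method used in the experiments of \cite{SFL}.

Sections \ref{sec:problem} and \ref{sec:nn} set out the problem and the algorithm. Section \ref{sec:conv} states the theorems, Section \ref{sec:concl} lists open questions, and Appendix \ref{app} contains the proofs.

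\section{Problem formulation}\label{sec:problem}

There are $N$ rebalancing times $t_m=m\Delta$, $0\le m<N$, where $\Delta=T/N$. Let $(\cF_m)$ be a filtration with $\cF_0$ trivial, and write $E_m=E[\,\cdot\mid\cF_m]$. The returns of the $N_a$ assets over $[t_m,t_{m+1}]$ form an $\cF_{m+1}$-measurable vector $R_m\in[-1,\infty)^{N_a}$.

Portfolio weights lie in a nonempty closed convex subset $\cZ$ of the probability simplex, so position limits are allowed. Contributions $q_m\ge0$ are deterministic, with $q_N=0$. We describe a strategy by the amounts $u_m$ invested. The set $\cA$ consists of all adapted $u$ such that
\begin{equation}\label{eq:wealth}
u_m\in W_m\cZ,\qquad W_{m+1}=W_m+u_m\cdot R_m+q_{m+1},\qquad W_0=w_0+q_0>0.
\end{equation}
Thus $W_N=W(T)$, $W_m\ge0$ and $|u_m|\le W_m$.

\begin{assumption}[Returns]\label{as:ret}
There is a constant $C_R$ such that
\begin{equation}\label{eq:mom}
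|E_mR_m|+E_m|R_m|^2+E_m|R_m|^4\le C_R\Delta .
\end{equation}
There is an adapted process $S_m\in[-1,1]^d$ such that the law of $(R_m,S_{m+1})$ given $\cF_m$ depends only on $m$ and $S_m$.
\end{assumption}
Serially independent returns correspond to $d=0$. Arbitrary serial dependence is covered, in the filtration of the returns, by letting $S_m$ encode their history.

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For processes and a set of dates $I$, put $\ip{a}{a'}_I=\sum_{m\in I}\Delta E[a_m\cdot a_m']$, with norm $\|\cdot\|_I$. The subscript is omitted when $I$ contains all dates under consideration.

\subsection{Investment objectives}

Put $\Phi(w,y,\xi)=F(w,\xi)+G(w,y,w_0,\xi)$ and $J(u,\xi)=E\,\Phi(W_N,EW_N,\xi)$, so that $V=\inf J$. The benchmark $V$ is thus the optimum over all adapted strategies.

\begin{assumption}[Objective]\label{as:obj}
The function $\Phi$ is convex on $\R^3$. It is the sum of a Lipschitz function and a function with Lipschitz gradient. The outer infimum in \eqref{eq:intro} is attained.
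\end{assumption}
The five objectives of \cite{SFL}, written as minimizations, satisfy this assumption:
\begin{equation}\label{eq:five}
\begin{array}{ll}
\text{quadratic target (DSQ):}&\Phi=(w-w^\star)^2,\\
\text{one-sided target (OSQ):}&\Phi=(w^\star-w)_+^2-\epsilon w,\\
\text{mean-variance (MV):}&\Phi=-w+\rho(w-y)^2,\\
\text{mean-CVaR (MCV):}&\Phi=-\rho w-\xi+\alpha^{-1}(\xi-w)_+,\\
\text{mean-semi-variance (MSemiV):}&\Phi=-w+\rho(y-w)_+^2.
\end{array}
\end{equation}

For $\kappa\in[0,1]$ let $J_\kappa=J+\frac\kappa2\|u\|^2$ and $V_\kappa=\inf J_\kappa$. The algorithm is run on problems of the following kind.

\begin{assumption}[Regular problem]\label{as:reg}
For some $L\ge1$, the function $\Phi$ is convex, $\nabla\Phi$ is $L$-Lipschitz and $|\nabla\Phi(0)|\le L$. The functional $J_\kappa$ has a minimizer $(u^*,\xi^*)$ for which
\[
\zeta^*=\big(EW_N^*,\ \xi^*,\ E\,\partial_y\Phi(W_N^*,EW_N^*,\xi^*)\big)
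\]
satisfies $|\zeta^*|\le L$. Moreover, either \emph{(a)} $\kappa\ge1/L$, or \emph{(b)} $\Phi$ is $1/L$-strongly convex in $w$ and no asset is redundant, in the sense that
\begin{equation}\label{eq:nonred}
E_m\big[(a\cdot(\one+R_m))^2\big]\ge e^{-C_R\Delta}(a\cdot\one)^2+\Delta|a|^2/C_R\qquad\text{for all }a\in\R^{N_a}.
\end{equation}
\end{assumption}

\begin{rem}[Regularization]\label{rem:reg}
Under \eqref{eq:nonred}, DSQ and MV are regular with $\kappa=0$. In general we train on
\[
\Phi_\lambda=\Phi*\phi_\lambda+\lambda\xi^2,\qquad \kappa=\lambda\in(0,1],
\]
where $\phi_\lambda$ is the rescaling to radius $\lambda$ of a fixed even, smooth, compactly supported probability density. Lemma \ref{lem:reg} shows that this problem is regular with $L=O(1/\lambda)$ and that the bias is $O(\lambda)$.
\end{rem}

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $T$, $C_R$ and an upper bound $\bar q$ for $w_0+\sum_m q_m$. The letter $P$ denotes a quantity $CL^k\ge1$ with $k$ an absolute constant. All three may change from line to line, and none depends on $N$ or $d$. Three constants $c_1,c_2,c_3$ of the same kind are fixed in the appendix.

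\section{Neural network approach}\label{sec:nn}

Consider a regular problem and set $\gamma=c_1L^{-3}$, where $c_1\le1$. For $\zeta=(y,\xi,\nu)\in\R^3$ define
\[
\ell_\zeta(w)=\Phi(w,y,\xi)+\nu w,\qquad \cJ_\zeta(u)=E\,\ell_\zeta(W_N)+\tfrac\kappa2\|u\|^2 .
\]
The variable $y$ will track $EW_N$, and $\nu$ is the multiplier of the constraint $y=EW_N$. During training $\zeta$ stays in $\cB=\{|\zeta|\le L\}$. If $\Phi$ depends on $w$ only, we take $\cB=\{0\}$ instead.

Let $\Pi_x$ be the Euclidean projection onto $x\cZ$, and let $s(v)=\max_{p\in\cZ}p\cdot v$. A \emph{raw control} is any square-integrable adapted process $z$ in $\R^{N_a}$. Together with \eqref{eq:wealth}, it determines a strategy, a remainder, a pathwise adjoint and a \emph{residual}:
\begin{gather}
u_m=\Pi_{W_m}(z_m),\qquad v_m=z_m-u_m,\label{eq:uv}\\
\Lambda_m=\gamma\ell_\zeta'(W_N)-\Delta\sum_{i=m}^{N-1}s(v_i),\qquad
r_m=v_m+\gamma\kappa u_m+\Delta^{-1}E_m[\Lambda_{m+1}R_m].\label{eq:res}
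\end{gather}
The same definitions apply to a raw control started at a date $j$ from a square-integrable $\cF_j$-measurable wealth $\chi\ge0$. The equation $r=0$ is the optimality condition in the form of Robinson's normal map \cite{Rob}. The next result takes the place of an assumption on the optimal control.

\begin{prop}[Optimal raw control]\label{prop:Z}
Let Assumptions \ref{as:ret} and \ref{as:reg} hold. For each $\zeta$ and each start $(j,\chi)$, exactly one raw control has zero residual, and its strategy minimizes $\cJ_\zeta$. It is given by $z_m=Z_m(W_m,S_m,\zeta)$, for Borel functions $Z_m$ that do not depend on the start. These are $P\sqrt N$-Lipschitz in $(x,\zeta)$, and $|Z_m(x,\cdot,\zeta)|\le P\sqrt N(1+x+|\zeta|)$.
\end{prop}
\begin{proof}This is proved in Appendix \ref{app:Z}.\end{proof}

\subsection{Step 1: NN approximation to the raw control}

Let $D=d+6$ and let $\sigma$ be the logistic sigmoid. One network, with parameters $\theta=(a_j,b_j)_{j\le\hbar}$, $a_j\in\R^{N_a}$, $b_j\in\R^D$, serves all dates:
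\begin{gather*}
f(\varphi;\theta)=\hbar^{-1/2}\sum_{j=1}^{\hbar}a_j\,\sigma(b_j\cdot\varphi),\qquad z_m=(1+W_m)f(\varphi_m;\theta),\\
\varphi_m=\Big(1,\ \frac{t_m}{T},\ \frac{W_m}{1+W_m},\ S_m,\ \frac{\zeta}{L}\Big)\in[-1,1]^D .
\end{gather*}
The initial point $\theta_1$ has $a_j=0$ and independent $b_j$ with the Cauchy density $\pi(b)\propto(1+|b|^2)^{-(D+1)/2}$. Parameters are kept in $\Theta=\{|\theta-\theta_1|\le B\}$, where $B\ge1$.

Following \cite{RR}, put $f_{\mathsf a}(\varphi)=\int\mathsf a(b)\sigma(b\cdot\varphi)\pi(b)\,db$ for bounded $\mathsf a:\R^D\to\R^{N_a}$. The approximation error is
\begin{equation}\label{eq:E}
\cE(B)=\inf_{\sup|\mathsf a|\le B}\ \sup_{u\in\cA,\ \zeta\in\cB}\ \sum_m\Delta\,E\big|(1+W_m)f_{\mathsf a}(\varphi_m)-Z_m(W_m,S_m,\zeta)\big|^2 .
\end{equation}

\subsection{Step 2: Computing the control}\label{sec:alg}

Let $\mu_m\ge1$ be a Lipschitz constant of $Z_m$ in $x$, valid for all $\zeta\in\cB$. Divide the dates into consecutive blocks $I_0,\dots,I_{K-1}$ such that
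\begin{equation}\label{eq:block}
\sum_{m\in I_i,\ m>\min I_i}\mu_m^2\,\Delta\le c_2L^{-8}\qquad\text{for every }i .
\end{equation}
Blocks of one date always qualify. They need no knowledge of $\mu_m$ and give $K=N$. Blocks of maximal length give $K\le1+c_2^{-1}L^8\sum_m\mu_m^2\Delta$. Later blocks receive larger weights:
\[
\omega_m=\beta^{\,i+1-K}\quad\text{for }m\in I_i,\qquad \beta=c_3L^8 .
\]

Fix $\tau\in(0,1]$, start from $\zeta_1=0$, and let $h(w,\zeta)=(\partial_y\Phi-\nu,\ \partial_\xi\Phi,\ y-w)$. Take $n$ independent paths of $(R,S)$, independent of $\theta_1$. For $k=1,\dots,n$, run the network with $(\theta_k,\zeta_k)$ along path $k$, compute $\Lambda$ on that path, and update
\begin{equation}\label{eq:alg}
\begin{aligned}
Q_k&=\sum_m\omega_m(1+W_m)\,\nabla_\theta f(\varphi_m;\theta_k)^{\top}\big[(v_m+\gamma\kappa u_m)\Delta+\Lambda_{m+1}R_m\big],\\
\theta_{k+1}&=\proj_\Theta\big(\theta_k-n^{-1/2}Q_k\big),\\
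\zeta_{k+1}&=\proj_\cB\big(\zeta_k-n^{-1/2}[h(W_N,\zeta_k)+\tau\zeta_k]\big).
\end{aligned}
\end{equation}
Finally, draw $\hat k$ uniformly from $\{1,\dots,n\}$. The output is the feedback strategy $\hat u$ defined by $(\theta_{\hat k},\zeta_{\hat k})$, together with $\hat\xi=\xi_{\hat k}$. The estimate $\hat V_n$ is the sample version of the original objective $J(\hat u,\hat\xi)$ on $n$ further independent paths.

\subsection{Features of the training rule}

All weights and all dates are trained together, with one forward and one backward pass per path. No value function or conditional expectation is estimated.

Apart from the weights $\omega_m$, the vector $Q_k$ results from backpropagating the loss
\[
\gamma\ell_\zeta(W_N)+\frac\Delta2\sum_m\big(\gamma\kappa|u_m|^2+\operatorname{dist}(z_m,W_m\cZ)^2\big)
\]
with two changes, neither of them new. First, $z_m$ is not differentiated with respect to wealth. This is the lean adjoint of \cite{DDKC}, and a related device is used for portfolios in \cite{JHKL}. Second, the projection, which for the simplex is sparsemax \cite{MA}, is treated as the identity in the backward pass, as in \cite{BLC}.

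The new ingredient is Lemma \ref{lem:minty}. With the weights $\omega_m$, the residual of \emph{every} raw control correlates positively with its deviation from the optimal feedback, evaluated along its own wealth. This is why the analysis needs neither exploration nor any smoothness of the iterates.

\section{Convergence analysis}\label{sec:conv}

The first theorem bounds the approximation, sampling and training errors together. Expectations include the initialization, the paths and $\hat k$.

\begin{thm}[Total error of the trained network]\label{thm:main}
Let Assumptions \ref{as:ret} and \ref{as:reg} hold. For any $n,\hbar,B\ge1$ put
\[
\varepsilon=\cE(B)+\frac{B^2}{\sqrt n}+\frac{DB^4}{\hbar}.
\]
Then the output of \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main1}
E\big[J_\kappa(\hat u,\hat\xi)\big]-V_\kappa\le P^K\Big(\tau+\frac{\sqrt\varepsilon}{\tau}\Big).
\end{equation}
If $\Phi$ depends on $w$ only, then
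\begin{equation}\label{eq:main2}
E\big[J_\kappa(\hat u,\hat\xi)\big]-V_\kappa+E\|\hat u-u^*\|^2\le P^K\varepsilon .
\end{equation}
\end{thm}
\begin{proof}This is proved in Appendix \ref{app:main}.\end{proof}

Suppose that $\cE(B)=0$ for some $B$. Then \eqref{eq:main2} is $O(n^{-1/2})$ for every width $\hbar\ge D\sqrt n$, whatever the number of inputs.

The next theorem assumes nothing about the optimal control. Write
\[
\Err_n=E\big[J(\hat u,\hat\xi)-V\big]+E|\hat V_n-V|,\qquad \bar n=\min\{n,\hbar(n)\},
\]
and from now on take $B=\bar n^{1/5}$.

\begin{thm}[Validity of the computed strategy]\label{thm:valid}
Let Assumptions \ref{as:ret} and \ref{as:obj} hold, and let $\hbar(n)\to\infty$ at any rate. Apply \eqref{eq:alg}, with blocks of one date, to the regularized problem of Remark \ref{rem:reg}. Then there are sequences $\lambda_n,\tau_n\to0$ for which $\Err_n\to0$.

If returns are serially independent and $d=0$, these sequences can be taken to be powers of $\bar n$, and $\Err_n=O(\bar n^{-c_0/N})$ with an absolute constant $c_0>0$.
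\end{thm}
\begin{proof}This is proved in Appendix \ref{app:valid}.\end{proof}

For the last theorem we fix $T$ and let $N$ vary.

\begin{assumption}[Nondegenerate jump diffusion]\label{as:jd}
The vectors $\log(\one+R_m)$ are the increments of a fixed L\'evy process with respect to $(\cF_m)$, and $d=0$. This process is the sum of a Brownian motion with drift and nonsingular covariance $\Sigma$, and an independent compound Poisson process whose jumps $\mathsf j$ satisfy $E[|\mathsf j|^2+\sum_ie^{4\mathsf j_i}]<\infty$. The initial wealth is fixed, and $q_m=O(\Delta)$ uniformly in $m$.
\end{assumption}
The calibrated two-asset model of \cite[Section 5.2]{SFL} is an example.

\begin{thm}[Uniformity in the number of rebalancing events]\label{thm:uniform}
Let Assumption \ref{as:jd} hold and let $\hbar(n)\to\infty$. For each objective in \eqref{eq:five}, the parameters $\lambda_n$, $\tau_n$ and a partition of $[0,T]$ defining the blocks can be chosen for each $n$, independently of $N$, so that
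\[
\lim_{n\to\infty}\ \sup_{N\ge1}\ \Err_n=0 .
\]
For DSQ and MV no regularization is needed, one partition serves all $n$, and
\[
\sup_{N\ge1}\Err_n=O(\bar n^{-c_0})
\]
with an absolute constant $c_0>0$.
\end{thm}
\begin{proof}This is proved in Appendix \ref{app:uniform}.\end{proof}

The exponents $c_0$ produced by the proofs are small, and we have not tried to optimize them.

\begin{rem}[Softmax output]\label{rem:softmax}
Let $\cZ$ be the full simplex and let $\varsigma\in(0,1]$. The projection in \eqref{eq:uv} can be replaced, both in training and in the output, by a fixed sigmoid layer followed by a softmax. The strategy is then a network of the type used in \cite{SFL}, with two hidden layers and rescaled inputs. Theorem \ref{thm:main} remains true with $\varepsilon+\varsigma\max_m\mu_m^2$ in place of $\varepsilon$. The size of the added layer depends only on $N_a$, $B$ and $\varsigma$. The proof closes Appendix \ref{app:main}.
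\end{rem}

\section{Conclusion}\label{sec:concl}

For convex objectives, a single network covering all rebalancing times can be trained to near-optimality by an explicit first-order rule. No limit on its width and no continuity hypothesis are needed. In nondegenerate jump diffusion markets the guarantee does not deteriorate as rebalancing becomes more frequent.

We do not know whether the factor $P^K$ is necessary. It causes the dependence of the exponent on $N$ in Theorem \ref{thm:valid}, and it makes the constants too large to guide practice. We also leave open whether Theorem \ref{thm:uniform} holds with a risk-free asset, and whether unmodified backpropagation has comparable guarantees. The rule \eqref{eq:alg} has not been tested numerically here.

\appendix
\section{Technical details and proofs}\label{app}

When two trajectories are compared, $\delta$ denotes the unprimed quantity minus the primed one.

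\subsection{Preliminary estimates}

\begin{lem}[Forward and backward estimates]\label{lem:lin}
Under \eqref{eq:mom} the following hold.
\begin{enumerate}[label=(\roman*)]
\item For adapted $a$, $\ \|\sum_{j\le m<k}a_m\cdot R_m\|_2\le C_0\|a\|_{[j,k)}$.
\item For $u\in\cA$, $\ EW_m^4\le C$. If $\mathsf A_m$ are adapted matrices of operator norm at most $2(1+W_m)$, then $E|\sum_{m<k}\mathsf A_mR_m|^4\le C$.
\item Let $\Xi,s_i\in L^2$ and $g_m=\Delta^{-1}E_m[(\Xi-\Delta\sum_{i>m}s_i)R_m]$. Then
\[
\|g\|_{[k,N)}\le C_0\Big(\|\Xi\|_2+\Delta\sum_{i>k}\|s_i\|_2\Big).
\]
\item If in addition $|s_m|\le|v_m|$ for a square-integrable process $v$, then $\|v\|_{[k,N)}\le C(\|v+g\|_{[k,N)}+\|\Xi\|_2)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Split $R_m$ into $E_mR_m$ and a martingale difference. Use Cauchy--Schwarz for the first part and orthogonality for the second.

(ii) We have $|a+x|^4\le|a|^4+4|a|^2a\cdot x+8|a|^2|x|^2+3|x|^4$. By \eqref{eq:mom} and Young's inequality, any sums $M_k=\sum_{m<k}\mathsf A_mR_m$ with adapted $\mathsf A$ therefore satisfy
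\[
E|M_{m+1}|^4\le(1+C\Delta)E|M_m|^4+C\Delta E|\mathsf A_m|^4 .
\]
Take $\mathsf A_m=u_m^\top$, for which $|u_m|\le W_m\le\bar q+|M_m|$. Gronwall's inequality gives the first claim, and then the second.

(iii) Put $M_i=\sum_{k\le m<i}g_m\cdot R_m$. Then $\|g\|^2_{[k,N)}=E[\Xi M_N]-\Delta\sum_{i>k}E[s_iM_i]$. Apply (i).

(iv) Let $y_l=\|v\|_{[l,N)}$, with $y_l=0$ for $l\ge N$, and let $p=1+\lfloor(4C_0^2\Delta)^{-1}\rfloor$. For $l\ge k$, part (iii) and Cauchy--Schwarz give
\[
y_l\le\|v+g\|_{[k,N)}+C_0\|\Xi\|_2+\tfrac12y_l+C_0\sqrt T\,y_{l+p}.
\]
Absorb $\frac12y_l$ and iterate. Since $p\Delta>(4C_0^2)^{-1}$, at most $4C_0^2T+1$ iterations are needed.
\end{proof}

A point $u\in x\cZ$ equals $\Pi_x(u+v)$ if and only if $v\cdot u=x\,s(v)$. In that case
\begin{equation}\label{eq:normal}
v\cdot(u-u')\ge s(v)(x-x')\qquad\text{for all }x'\ge0,\ u'\in x'\cZ .
\end{equation}
The function $s$ is $1$-Lipschitz and $s(0)=0$. For two projections, adding \eqref{eq:normal} in both orders gives
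\begin{equation}\label{eq:projlip}
\delta v\cdot\delta u\ge-|\delta v|\,|\delta x|,\qquad\text{and hence}\qquad|\delta u|\le|\delta z|+|\delta x| .
\end{equation}
To obtain the second inequality, take $\delta z=0$ in the first, and then use that $\Pi_x$ is nonexpansive.

Let $u,u'$ be admissible strategies started at $(j,\chi)$ and $(j,\chi')$. Let $v$ be any square-integrable adapted process, and define $\Lambda,r$ from $(u,v)$ by \eqref{eq:res}. Since $\delta W_{m+1}-\delta W_m=\delta u_m\cdot R_m$, summation by parts yields
\begin{equation}\label{eq:id}
\ip{r}{\delta u}=\gamma\Big(\kappa\ip{u}{\delta u}+E[\ell_\zeta'(W_N)\delta W_N]\Big)-E[\Lambda_j\delta\chi]+\sum_{m\ge j}\Delta E\big[v_m\cdot\delta u_m-s(v_m)\delta W_m\big].
\end{equation}
If $(u,v)$ comes from a raw control, the last sum is nonnegative by \eqref{eq:normal}. This is the usual monotonicity computation for forward-backward systems \cite{PW}. We also have
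\begin{equation}\label{eq:sc}
\kappa\|\delta u\|^2+E\big[(\ell_\zeta'(W_N)-\ell_\zeta'(W_N'))\,\delta W_N\big]\ge cL^{-1}\|\delta u\|^2 .
\end{equation}
This is immediate in case (a) of Assumption \ref{as:reg}. In case (b), note that $\delta W_m=\delta u_m\cdot\one$ and $\delta W_{m+1}=\delta u_m\cdot(\one+R_m)$. Iterating \eqref{eq:nonred} gives
\begin{equation}\label{eq:lower}
\|\delta W_N\|_2^2\ge e^{-C_RT}\big(\|\delta\chi\|_2^2+\|\delta u\|^2/C_R\big),
\end{equation}
which implies \eqref{eq:sc}.

\begin{lem}[Properties of the residual]\label{lem:res}
For two raw controls with the same start and the same $\zeta$:
\begin{enumerate}[label=(\roman*)]
\item $\max_m\|\delta W_m\|_2+\|\delta u\|+\|\delta v\|+\|\delta r\|\le C\|\delta z\|$;
\item $\ip{\delta r}{\delta u}\ge c\gamma L^{-1}\|\delta u\|^2$;
\item $\gamma(\cJ_\zeta(u)-\cJ_\zeta(u'))\le\ip{r}{\delta u}$.
\end{enumerate}
\end{lem}
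\begin{proof}
By \eqref{eq:projlip} and Lemma \ref{lem:lin}(i),
\[
\|\delta W_m\|_2^2\le2C_0^2\Big(\|\delta z\|^2+\Delta\sum_{i<m}\|\delta W_i\|_2^2\Big).
\]
Gronwall's inequality bounds $\delta W$, and hence $\delta u$ and $\delta v$. Lemma \ref{lem:lin}(iii) then bounds $\delta r$, because $\gamma L\le1$. For (ii), add \eqref{eq:id} in both orders and use \eqref{eq:sc}. Part (iii) follows from \eqref{eq:id} and convexity.
\end{proof}

\subsection{Proof of Proposition \ref{prop:Z}}\label{app:Z}

\emph{Existence.} The admissible strategies from $(j,\chi)$ form a nonempty closed convex set in $L^2$. By Lemma \ref{lem:lin}(i) and Gronwall's inequality, they satisfy $\|u\|+\|W_N\|_2\le C(1+\|\chi\|_2)$. The continuous convex functional $\cJ_\zeta$ therefore has a minimizer $u$, which is unique by \eqref{eq:sc}.

Define $v_{N-1},\dots,v_j$ in turn by requiring $r_m=0$ in \eqref{eq:res}. This is possible because $\Lambda_{m+1}$ involves only the later $v_i$. Let $u'$ have the same start and hold at each date weights $p_m\in\cZ$ that maximize $p\cdot v_m$, chosen measurably. In \eqref{eq:id} the left side is zero, and the term with the factor $\gamma$ is nonpositive by minimality. The integrands in the last sum equal $v_m\cdot u_m-s(v_m)W_m\le0$. They must therefore vanish. So $u_m=\Pi_{W_m}(u_m+v_m)$, and $z=u+v$ has zero residual.

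\emph{Stability.} Compare two raw controls with zero residual and data $(\chi,\zeta)$, $(\chi',\zeta')$. Adding \eqref{eq:id} in both orders gives
\begin{equation}\label{eq:mono}
\gamma\kappa\|\delta u\|^2+\gamma E\big[(\ell'_\zeta(W_N)-\ell'_{\zeta'}(W_N'))\delta W_N\big]\le E[\delta\Lambda_j\,\delta\chi].
\end{equation}
Since $|\ell'_\zeta-\ell'_{\zeta'}|\le2L|\delta\zeta|$, it follows from \eqref{eq:sc} that
\[
c\gamma L^{-1}\|\delta u\|^2\le2\gamma L|\delta\zeta|\,\|\delta W_N\|_2+\|\delta\Lambda_j\|_2\|\delta\chi\|_2 .
\]
By Lemma \ref{lem:lin}(i) and (iv),
\[
\|\delta W_N\|_2+\|\delta v\|+\|\delta\Lambda_j\|_2\le C\big(\|\delta u\|+\|\delta\chi\|_2+|\delta\zeta|\big).
\]
Solving the resulting quadratic inequality for $\|\delta u\|$, we obtain
\begin{equation}\label{eq:stab}
\|\delta u\|+\|\delta v\|+\|\delta W_N\|_2+\|\delta\Lambda_j\|_2\le P\big(\|\delta\chi\|_2+|\delta\zeta|\big).
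\end{equation}
This proves uniqueness. Lemma \ref{lem:lin}(iv), applied to a single solution, also gives
\begin{equation}\label{eq:growth}
\|u\|+\|v\|+\|\Lambda_j\|_2\le P\big(1+\|\chi\|_2+|\zeta|\big).
\end{equation}

\emph{Feedback form.} Conditioning on an event of $\cF_j$ does not change $E_m$ for $m\ge j$, so these estimates also hold under the conditioned measure. Keeping only the date $j$, we get almost surely
\begin{equation}\label{eq:pointwise}
|\delta z_j|\le P\sqrt N\,(|\delta\chi|+|\delta\zeta|),\qquad |z_j|\le P\sqrt N\,(1+\chi+|\zeta|).
\end{equation}
For deterministic $\chi=x$, run the existence proof in the smaller filtration generated by $S_j$ and the subsequent pairs $(R_i,S_{i+1})$. By Assumption \ref{as:ret}, conditional expectations of functions of these variables agree in the two filtrations. By uniqueness, $z_j$ is then a Borel function $Z_j(x,S_j,\zeta)$.

Choose versions for rational $(x,\zeta)$. Off a null set of values of $S_j$, on which we set $Z_j=0$, extend them by continuity using \eqref{eq:pointwise}. Comparing a general $\chi$ with rational constants in \eqref{eq:pointwise} gives $z_j=Z_j(\chi,S_j,\zeta)$. The tail of a raw control with zero residual again has zero residual, so the formula holds at all later dates. \qed

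We write $z^\zeta,u^\zeta,W^\zeta$ for the solution started at $(0,W_0)$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first treat one block and then join the blocks. Joining short intervals by means of a Lipschitz feedback is familiar from the theory of forward-backward equations \cite{Del}.

\begin{lem}[Monotonicity on one block]\label{lem:block}
Let $I=[j,k)$ satisfy $(k-j-1)\Delta\le(4C_0^2)^{-1}$. Let $z,z'$ have the same start at date $j$, the same $\zeta$, and zero residual on $[k,N)$. If $c_1$ is small enough, then
\[
\ip{\delta r}{\delta z}_I\ge cL^{-4}\|\delta z\|^2_{[j,N)} .
\]
\end{lem}
\begin{proof}
Lemma \ref{lem:lin}(i) and (iv) give $\|\delta v\|_{[k,N)}\le C\gamma L\|\delta u\|$. Lemma \ref{lem:lin}(iii) then gives
\[
\|\delta r-\delta v\|_I\le C_1\gamma L\|\delta u\|+\tfrac12\|\delta v\|_I ,
\]
where $C_1$ does not depend on $c_1$. Hence $\ip{\delta r}{\delta v}_I\ge\frac14\|\delta v\|_I^2-C_1^2\gamma^2L^2\|\delta u\|^2$.

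Since $\delta r$ vanishes after $I$, Lemma \ref{lem:res}(ii) reads $\ip{\delta r}{\delta u}_I\ge c\gamma L^{-1}\|\delta u\|^2$, with $c$ independent of $c_1$. Fix $c_1\le c/(2C_1^2)$ and add the two bounds:
\[
\ip{\delta r}{\delta z}_I\ge\tfrac14\|\delta v\|_I^2+\tfrac12cc_1L^{-4}\|\delta u\|^2 .
\]
Finally, $\|\delta z\|\le\|\delta v\|_I+C\|\delta u\|$.
\end{proof}

\begin{lem}[Time-weighted variational inequality]\label{lem:minty}
Let $c_2$ be small enough and $c_3$ large enough. Let $\zeta\in\cB$, let $z$ be any raw control started at $(0,W_0)$, and put $e_m=z_m-Z_m(W_m,S_m,\zeta)$. Then
\[
\sum_m\omega_m\Delta\,E[r_m\cdot e_m]\ge P^{-K}\|z-z^\zeta\|^2 .
\]
\end{lem}
\begin{proof}
Let $z^i$ agree with $z$ before the block $I_i$ and follow the feedback $Z$ from $\min I_i$ on. Denote its wealth by $W^i$ and its residual by $r^i$. Then $z^0=z^\zeta$, and we set $z^K=z$. Put $d^i=z^{i+1}-z^i$ and $x_i=\|d^i\|$.

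The controls $z^i$ and $z^{i+1}$ reach $I_i$ with the same wealth. Both have zero residual after $I_i$, and $r^i=0$ on $I_i$ as well. As $\mu_m\ge1$, condition \eqref{eq:block} makes Lemma \ref{lem:block} applicable when $c_2$ is small. With Lemma \ref{lem:res}(i) and $a=cL^{-4}$, we obtain
\begin{equation}\label{eq:three}
\ip{r^{i+1}}{d^i}_{I_i}\ge ax_i^2,\qquad\|r^{i+1}\|_{I_i}\le Cx_i,\qquad\|r-r^{i+1}\|\le C\sum_{l>i}x_l .
\end{equation}

On $I_i$ we have $z^{i+1}=z$ and $W^{i+1}=W$. Therefore
\[
e_m-d^i_m=Z_m(W^i_m,S_m,\zeta)-Z_m(W^{i+1}_m,S_m,\zeta),\qquad m\in I_i .
\]
This vanishes at the first date of the block. At the other dates its $L^2$ norm is at most $C\mu_mx_i$. By \eqref{eq:block}, $\|e-d^i\|_{I_i}\le C\sqrt{c_2}\,L^{-4}x_i$. For $c_2$ small enough, this and \eqref{eq:three} give $\|e\|_{I_i}\le2x_i$ and
\[
\ip{r}{e}_{I_i}\ge\frac a2x_i^2-C_2x_i\sum_{l>i}x_l .
\]

Write $w_i=\beta^{i+1-K}$ and $y_i=\sqrt{w_i}\,x_i$. Then
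\[
\sum_{i<l}w_ix_ix_l=\sum_{i<l}\beta^{-(l-i)/2}y_iy_l\le\frac{1}{\sqrt\beta-1}\sum_iy_i^2 .
\]
Choose $c_3$ so that $\sqrt\beta\ge2+4C_2/a$. By Cauchy--Schwarz and $\sum_iw_i^{-1}\le\beta^K$,
\[
\sum_iw_i\ip{r}{e}_{I_i}\ge\frac a4\sum_iy_i^2\ge\frac a4\beta^{-K}\Big(\sum_ix_i\Big)^2\ge\frac a4\beta^{-K}\|z-z^\zeta\|^2 .\qedhere
\]
\end{proof}

The passage from such an inequality to a wide network follows the pattern used for temporal-difference learning in \cite{CYLW}.

\begin{lem}[Linearization of the network]\label{lem:net}
Let $DB^2\le\hbar$. On $[-1,1]^D\times\Theta$ we have $|f|\le B$, and $\nabla_\theta f$ has operator norm at most $2$. If $\sup|\mathsf a|\le B$, there is $\theta^\circ\in\Theta$, depending only on $\mathsf a$ and $\theta_1$, such that
\[
E\sup_{\varphi,\ \theta\in\Theta}\big|f(\varphi;\theta)+\nabla_\theta f(\varphi;\theta)(\theta^\circ-\theta)-f_{\mathsf a}(\varphi)\big|^2\le CDB^4/\hbar .
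\]
\end{lem}
\begin{proof}
The first two bounds follow from Cauchy--Schwarz, $|\sigma'|\le\frac14$ and $|\varphi|\le\sqrt D$. Let $b_j^\circ$ be the initial hidden weights and put $a_j^\circ=\hbar^{-1/2}\mathsf a(b_j^\circ)$. The linearization differs from $f(\varphi;\theta^\circ)$ by
\[
\hbar^{-1/2}\sum_j\Big[a_j^\circ\big(\sigma(b_j\cdot\varphi)-\sigma(b_j^\circ\cdot\varphi)\big)+a_j\sigma'(b_j\cdot\varphi)\,(b_j^\circ-b_j)\cdot\varphi\Big],
\]
whose norm is at most $B^2\sqrt{D/\hbar}$.

Next, $f(\varphi;\theta^\circ)$ is a mean of $\hbar$ independent terms with expectation $f_{\mathsf a}(\varphi)$. For a VC-subgraph class of index $\mathsf v$ with envelope $\mathsf F$, the expected squared supremum of the error of such a mean is at most an absolute constant times $\mathsf v\,E\mathsf F^2/\hbar$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. The class of functions $b\mapsto\mathsf a_i(b)\sigma(b\cdot\varphi)$ has index $O(D)$ and envelope $|\mathsf a_i|$ \cite[Lemmas 2.6.15 and 2.6.18]{VW}. Summing over the coordinates $i$ gives a contribution of at most $CDB^2/\hbar$.
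\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

The left sides of \eqref{eq:main1} and \eqref{eq:main2} are always at most $P$. We may therefore assume $\varepsilon\le1$, so that $DB^2\le\hbar$.

\emph{The network weights.} Choose $\mathsf a$ within $\varepsilon$ of the infimum in \eqref{eq:E}, and take $\theta^\circ$ from Lemma \ref{lem:net}. Let $E^{(k)}$ denote expectation given $\theta_1$ and the first $k-1$ paths. Under it, the network defines a raw control $z$. Put $d_k=\|z-z^{\zeta_k}\|$, the norm being taken under $E^{(k)}$. We can write
\[
(1+W_m)\nabla_\theta f(\varphi_m;\theta_k)(\theta_k-\theta^\circ)=e_m+\varrho_m ,
\]
where $\varrho_m$ is $Z_m(W_m,S_m,\zeta_k)$ minus $1+W_m$ times the linearization in Lemma \ref{lem:net}. That lemma and \eqref{eq:E} give $E\|\varrho\|^2\le C\varepsilon$.

The bracket in the definition of $Q_k$ has $\cF_m$-conditional mean $\Delta r_m$. Also $\omega_m\le1$, and $\|r\|\le Cd_k$ by Lemma \ref{lem:res}(i). Lemma \ref{lem:minty} therefore yields
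\begin{equation}\label{eq:drift}
E^{(k)}[Q_k]\cdot(\theta_k-\theta^\circ)\ge P^{-K}d_k^2-Cd_k\|\varrho\|\ge\tfrac12P^{-K}d_k^2-CP^K\|\varrho\|^2 .
\end{equation}

For the second moment, put $\mathsf A_m=\omega_m(1+W_m)\nabla_\theta f(\varphi_m;\theta_k)^\top$ and $M_i=\sum_{m<i}\mathsf A_mR_m$. Then
\[
Q_k=\Delta\sum_m\mathsf A_m(v_m+\gamma\kappa u_m)+\gamma\ell'_{\zeta_k}(W_N)M_N-\Delta\sum_is(v_i)M_i .
\]
Here $|v_m|\le2B(1+W_m)$ and $\gamma|\ell'_{\zeta_k}(W_N)|\le C(1+W_N)$. Lemma \ref{lem:lin}(ii) and Cauchy--Schwarz give $E|Q_k|^2\le CB^2$.

Projection onto $\Theta$ does not increase the distance to $\theta^\circ$, so
\[
|\theta_{k+1}-\theta^\circ|^2\le|\theta_k-\theta^\circ|^2-2n^{-1/2}Q_k\cdot(\theta_k-\theta^\circ)+n^{-1}|Q_k|^2 .
\]
Summing over $k$ gives $n^{-1}\sum_kE[Q_k\cdot(\theta_k-\theta^\circ)]\le CB^2/\sqrt n$. With \eqref{eq:drift}, we conclude that
\begin{equation}\label{eq:dk}
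E\,d_{\hat k}^2\le P^K\varepsilon .
\end{equation}

If $\Phi$ depends on $w$ only, then $\zeta_k=0$ and $\cJ_0=J_\kappa$. Lemma \ref{lem:res} gives $\|u-u^*\|\le Cd_k$ and $J_\kappa-V_\kappa\le C\gamma^{-1}d_k^2$. This proves \eqref{eq:main2}, which implies \eqref{eq:main1} in this case.

\emph{The auxiliary variables.} Now let $\cB=\{|\zeta|\le L\}$, and define $H(\zeta)=E\,h(W_N^\zeta,\zeta)$ on $\R^3$. By \eqref{eq:stab}, $H$ is $P$-Lipschitz. Monotonicity of $\nabla\Phi$ gives
\[
\big(h(w,\zeta)-h(w',\zeta')\big)\cdot\delta\zeta\ge-\big(\ell'_\zeta(w)-\ell'_{\zeta'}(w')\big)\,\delta w .
\]
By \eqref{eq:mono} with $\delta\chi=0$, the map $H$ is therefore monotone. The first-order conditions for $J_\kappa$ at $(u^*,\xi^*)$ say that $E\,\partial_\xi\Phi=0$ and that $u^*$ minimizes $\cJ_{\zeta^*}$. Thus $H(\zeta^*)=0$.

The Lipschitz, strongly monotone map $H+\tau\,\mathrm{id}$ has a unique zero $\zeta^\tau$. Since $H(\zeta^\tau)\cdot(\zeta^\tau-\zeta^*)\ge0$, we have $|\zeta^\tau|\le|\zeta^*|\le L$, and so $|H(\zeta^\tau)|\le\tau L$.

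The direction of the $\zeta$-update has second moment at most $P$. Its conditional mean is within $Pd_k$ of $H(\zeta_k)+\tau\zeta_k$. The inner product of this mean with $\zeta_k-\zeta^\tau$ is thus at least $\frac\tau2|\zeta_k-\zeta^\tau|^2-Pd_k^2/\tau$. Summing as for $\theta$, and using \eqref{eq:dk} and $\varepsilon\ge n^{-1/2}$, we obtain $E|\zeta_{\hat k}-\zeta^\tau|^2\le P^K\varepsilon/\tau^2$. Consequently
\begin{equation}\label{eq:H}
E|H(\zeta_{\hat k})|\le P^K\big(\tau+\sqrt\varepsilon/\tau\big).
\end{equation}

It remains to bound the objective by $|H|$. Fix $\zeta\in\cB$ and put $y^*=EW_N^*$. Optimality of $u^\zeta$ gives
\[
E\big[\partial_w\Phi(W_N^\zeta,y,\xi)(W_N^*-W_N^\zeta)\big]+\kappa\ip{u^\zeta}{u^*-u^\zeta}\ge-\nu\,(y^*-EW_N^\zeta).
\]
Combining this with the tangent inequality for $\Phi$ at $(W_N^\zeta,y,\xi)$, we find
\[
V_\kappa\ge E\,\Phi(W_N^\zeta,y,\xi)+\tfrac\kappa2\|u^\zeta\|^2+H_1(\zeta)(y^*-y)+H_2(\zeta)(\xi^*-\xi)-\nu H_3(\zeta).
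\]
Since $H_3(\zeta)=y-EW_N^\zeta$, replacing $y$ by $EW_N^\zeta$ inside $\Phi$ costs at most $P|H_3(\zeta)|$. Hence $J_\kappa(u^\zeta,\xi)-V_\kappa\le P|H(\zeta)|$. By Lemma \ref{lem:res}(i), replacing $u^{\zeta_k}$ by the network strategy costs at most $Pd_k$. Now \eqref{eq:dk} and \eqref{eq:H} give \eqref{eq:main1}. \qed

\subsubsection*{Proof of Remark \ref{rem:softmax}}

Put $\bar x=x/(1+x)$, so that $\Pi_x((1+x)f)=(1+x)\Pi_{\bar x}(f)$. The map $(f,\bar x)\mapsto\Pi_1(f/\max\{\bar x,\varsigma/4\})$ is continuous on $\{|f|\le B\}\times[0,1]$. Shrink its values slightly towards the centre of the simplex and take logarithms. Sigmoid networks with one hidden layer are uniformly dense in the continuous functions on a compact set \cite{Fun}. So there is a sigmoid layer with softmax output $\tilde p$ within $\varsigma/2$ of this map. Its inputs are $f$ and $\sigma(\bar x)$, the latter supplied by one extra fixed node in the first layer. Then $|x\tilde p-\Pi_x((1+x)f)|\le\varsigma(1+x)$.

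Mark the simulated quantities by tildes. Let $W,u,v,r,e$ be the exact quantities attached to the simulated raw control $z$. By \eqref{eq:projlip},
\[
|\tilde u_m-u_m|\le\varsigma(1+\tilde W_m)+|\tilde W_m-W_m| .
\]
The proof of Lemma \ref{lem:res}(i) bounds $\max_m\|\tilde W_m-W_m\|_2$, $\|\tilde u-u\|$ and $\|\tilde r-r\|$ by $C\varsigma$.

Let $\bar\mu=\max_m\mu_m$. The process $\varrho$ gains a term of norm at most $C\bar\mu\varsigma$. Since $\|e\|\le C\bar\mu d_k$, replacing $r$ by $\tilde r$ in \eqref{eq:drift} costs at most $C\varsigma(\bar\mu d_k+\|\varrho\|)$. The second moment bounds are unchanged. Young's inequality then gives \eqref{eq:dk} with $\varepsilon+\bar\mu^2\varsigma^2$ in place of $\varepsilon$. The objective and the mean of $h$ change by at most $P\varsigma$, and the rest of the proof applies. \qed

\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

From here on, $C$ may also depend on $N_a$, $D$, the original $\Phi$, and a bound for the optimal $\xi$ in \eqref{eq:intro}.

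\begin{lem}[Regularization]\label{lem:reg}
Under Assumptions \ref{as:ret} and \ref{as:obj}, the problem of Remark \ref{rem:reg} is regular with $L=C/\lambda$. If $J^\lambda$ and $V^\lambda$ denote its penalized objective and its value, then
\[
\Err_n\le2E\big[J^\lambda(\hat u,\hat\xi)-V^\lambda\big]+C\lambda+CL/\sqrt n .
\]
\end{lem}
\begin{proof}
The decomposition in Assumption \ref{as:obj} and Jensen's inequality give
\[
\Phi\le\Phi*\phi_\lambda\le\Phi+C\lambda,\qquad|\nabla^2\Phi_\lambda|\le C/\lambda,\qquad|\nabla\Phi_\lambda(a)|\le C(1+|a|).
\]
As $\Phi$ has an affine minorant, $J^\lambda(u,\xi)\ge\lambda\xi^2-C(1+|\xi|)$, while $J^\lambda(u,0)\le C$. Weak compactness gives a minimizer, and $|\zeta^*|\le C/\lambda$. So case (a) of Assumption \ref{as:reg} holds. Moreover, $J\le J^\lambda$ and $V^\lambda\le V+C\lambda$.

The local Lipschitz constant of $\Phi$ at $a$ is at most $C(1+|a|)$. Also $|\hat\xi|\le L$ and $EW_N^4\le C$. Replacing the sample mean of wealth by its expectation thus changes $\hat V_n$ by at most $CL/\sqrt n$ in $L^1$. What remains is, given the output, a mean of independent terms with variance at most $CL^2$. Hence $E|\hat V_n-J(\hat u,\hat\xi)|\le CL/\sqrt n$.
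\end{proof}

\begin{lem}[Approximation of the optimal raw control]\label{lem:approx}
For every regular problem, $\cE(B)\to0$ as $B\to\infty$. Suppose in addition that $d=0$ and that, for some $A\ge1$ and all $x,x'\ge0$ and $\zeta,\zeta'\in\cB$,
\begin{equation}\label{eq:holder}
\begin{gathered}
|Z_m(x,\zeta)|\le A(1+x),\\
|Z_m(x,\zeta)-Z_{m'}(x',\zeta')|\le A|x-x'|+A(1+x)\Big(\frac{|t_m-t_{m'}|}{T}+\frac{|\zeta-\zeta'|}{L}\Big)^{1/4}.
\end{gathered}
\end{equation}
Then $\cE(B)\le CA^3B^{-1/28}$.
\end{lem}
\begin{proof}
We use a classical integral representation, as in \cite{Fun}. Let $g$ be supported in $[-2,2]^{D-1}$, bounded by $CA$, and $\frac14$-H\"older with constant $A'\ge A$. For $\Omega\ge1$, convolve it with a rescaled Schwartz kernel of integral one whose Fourier transform is supported in $\{|k|\le\Omega\}$. The result is bounded by $CA$ and lies within $CA'\Omega^{-1/4}$ of $g$. It has the form $\int_{|k|\le\Omega}\hat g(k)e^{ik\cdot x}dk$ with $|\hat g|\le CA$.

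The function $\sigma_1(t)=\sigma(t+1)-\sigma(t)$ decays exponentially, and $c_\sigma=\int\sigma_1(t)e^{-it}dt\neq0$. Substitute
\[
e^{ik\cdot x}=c_\sigma^{-1}\int\sigma_1(k\cdot x+t)\,e^{-it}\,dt,
\]
keep only $|t|\le(\sqrt D+1)\Omega$, and take real parts. On $[-1,1]^{D-1}$ the truncation costs at most $CA\Omega^{D-1}e^{-\Omega}$. We are left with a mixture of sigmoids whose Lebesgue density is bounded by $CA$ and supported in $\{|b|\le C\Omega\}$. Dividing this density by $\pi$ gives $\mathsf a$ such that, on the cube,
\begin{equation}\label{eq:rep}
|f_{\mathsf a}(1,x)-g(x)|\le CA'\Omega^{-1/4},\qquad|f_{\mathsf a}(1,x)|\le CA,\qquad\sup|\mathsf a|\le CA\Omega^{D+1}.
\end{equation}
In particular, every continuous function on the cube is a uniform limit of functions $f_{\mathsf a}$ with bounded $\mathsf a$.

Put $\tilde Z_m=Z_m/(1+x)$. For $X\ge1$, Lemma \ref{lem:lin}(ii) gives $E[(1+W_m)^2;\,W_m>X]\le CX^{-2}$, uniformly over $\cA$. By Proposition \ref{prop:Z}, $\tilde Z_m$ is bounded for $\zeta\in\cB$, and it is Lipschitz in $(x,\zeta)\in[0,X]\times\cB$ uniformly in $S_m$. Interpolate it in $(x,\zeta)$ from finitely many nodes. By Lusin's theorem, replace the nodal values by continuous functions of $S_m$ with the same bound. Then interpolate between the dates. This gives a continuous function $g$ of the inputs, with the same bound, for which
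\[
\max_mE\sup_{x\le X,\ \zeta\in\cB}|g-\tilde Z_m|^4
\]
is as small as we wish. Cauchy--Schwarz and $X\to\infty$ give $\cE(B)\to0$.

Under \eqref{eq:holder}, the restriction of $\tilde Z$ to $x\le X$ is a $\frac14$-H\"older function of the inputs with constant $CAX$. Indeed, its derivative with respect to $x/(1+x)$ is $(1+x)\partial_xZ-Z$. Extend it coordinatewise with the same H\"older constant, truncate at $\pm A$, and multiply by a cutoff. Then \eqref{eq:rep} with $D=6$ gives
\[
\cE(CA\Omega^7)\le CA^2\big(X^2\Omega^{-1/2}+X^{-2}\big).
\]
Taking $X=\Omega^{1/8}$ proves the claim for $B\ge CA$. For smaller $B$, take $\mathsf a=0$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:valid}}

With $B=\bar n^{1/5}$ we have $\varepsilon\le\cE(B)+C\bar n^{-1/10}$. For fixed $\lambda$ this tends to zero, by Lemma \ref{lem:approx}. Theorem \ref{thm:main} and Lemma \ref{lem:reg} give
\[
\limsup_{\tau\to0}\ \limsup_{n\to\infty}\ \Err_n\le C\lambda .
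\]
A diagonal choice of $\lambda_n$ and $\tau_n$ proves the first claim.

If $d=0$, Proposition \ref{prop:Z} gives \eqref{eq:holder} with $A=PN$, because distinct dates are at least $T/N$ apart. Thus $\varepsilon\le PN^3\bar n^{-1/140}$. Take $\tau=\bar n^{-1/560}$. Since $L=C/\lambda$, there is an absolute constant $k$ such that
\[
\Err_n\le C\lambda+(C/\lambda)^{kN}\,\bar n^{-1/560}.
\]
The choice $\lambda=\bar n^{-1/(560(kN+1))}$ proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

Constants may now also depend on the model and on $L$, but not on $N$. Write $R$ for a generic one-period return and $Y=\one+R$.

A period contains a jump with probability $O(\Delta)$, and the moment conditions of Assumption \ref{as:jd} give \eqref{eq:mom} uniformly in $N$. By Gaussian integration by parts, the covariance of $a\cdot Y$ with the Brownian increment is $\Delta\Sigma\operatorname{diag}(EY)a$. Hence
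\begin{equation}\label{eq:ell}
\Var(a\cdot R)\ge c\Delta|a|^2 .
\end{equation}
For $\vartheta>0$ we also have $(a\cdot EY)^2\ge(a\cdot\one)^2/(1+\vartheta)-(a\cdot ER)^2/\vartheta$. Taking $\vartheta$ to be a large multiple of $\Delta$ shows that \eqref{eq:nonred} holds uniformly in $N$.

The remaining task is a regularity estimate for the discrete problem. We use a doubling of variables, in the manner of \cite{IL} and of its discrete counterpart \cite{LP}.

\begin{lem}[Regularity uniformly in $N$]\label{lem:unif}
Let Assumptions \ref{as:reg} and \ref{as:jd} hold. Suppose that $\partial_w^2\Phi$ is Lipschitz in $\log w$ for $w>0$, uniformly over $\zeta\in\cB$. Then \eqref{eq:holder} holds with $A$ independent of $N$.
\end{lem}
\begin{proof}
By Proposition \ref{prop:Z}, it suffices to treat small $\Delta$.

\emph{Step 1: one-period equations.} The argument for the feedback form also shows that $E_m\Lambda_m=\Psi_m(W_m,\zeta)$ along every solution, with $\Psi_N=\gamma\ell'_\zeta$. By \eqref{eq:stab} and \eqref{eq:growth}, $\Psi_m$ is $C$-Lipschitz and $|\Psi_m|\le C(1+x)$ for $\zeta\in\cB$. By \eqref{eq:mono}, it is nondecreasing in $x$. In case (b) its slopes are at least $c$, by \eqref{eq:lower}.

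Suppress $\zeta$. Split $Z_m(x)=u+v$ as in \eqref{eq:uv}, and let $X=x+u\cdot R+q_{m+1}$. Then
\begin{equation}\label{eq:one}
v+\gamma\kappa u+\Delta^{-1}E[\Psi_{m+1}(X)R]=0,\qquad\Psi_m(x)=E\,\Psi_{m+1}(X)-\Delta s(v).
\end{equation}
The first equation and \eqref{eq:mom} give $|Z_m(x)|\le C(1+x)$.

Let $z'=u'+v'$, split at wealth $x'$, solve the first equation with a vector $\mathsf e$ on the right in place of zero. Let $\Gamma$ be the difference quotient of $\Psi_{m+1}$ between $X$ and $X'$, taken as an upper right derivative when they coincide. Put $\mathsf m=|E[\Gamma R]|/\Delta$. Subtracting the two equations gives
\[
\delta v+\gamma\kappa\,\delta u+\Delta^{-1}E[\Gamma\,(\delta x+\delta u\cdot R)R]=-\mathsf e .
\]
So $|\delta v|\le|\mathsf e|+\mathsf m|\delta x|+C|\delta u|$. Pairing with $\delta u$ and using \eqref{eq:projlip} and \eqref{eq:ell}, we get in both cases (a) and (b)
\[
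c|\delta u|^2\le(|\mathsf e|+\mathsf m|\delta x|)|\delta u|+|\delta v||\delta x| .
\]
Together with Cauchy--Schwarz for $\mathsf m$, this yields
\begin{equation}\label{eq:onestab}
|\delta z|\le C\big(|\mathsf e|+(1+\mathsf m)|\delta x|\big),\qquad\mathsf m^2\le C(1+\Var\Gamma/\Delta).
\end{equation}
Now take $z'=Z_m(x')$. The second equation in \eqref{eq:one} gives
\[
|\delta\Psi_m/\delta x-E\Gamma|\le C\Delta(1+\mathsf m)^2\le C(\Delta+\Var\Gamma).
\]

Choose $\sigma_0>0$ with $\Sigma\succeq\sigma_0^2\one\one^\top$. For $p\in\cZ$, the variable $\log(p\cdot Y)$ is then the sum of an $\mathcal N(0,\sigma_0^2\Delta)$ variable and an independent one. So $X$ has a density when $x>0$, and $\Gamma\to\Psi_{m+1}'(X)$ almost surely and boundedly as $x'\to x$. For almost every $x>0$ it follows that
\begin{equation}\label{eq:ric}
\begin{aligned}
|\Psi_m'(x)-E\Psi_{m+1}'(X)|&\le C\big(\Delta+\Var\Psi_{m+1}'(X)\big),\\
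|Z_m'(x)|^2&\le C\big(1+\Delta^{-1}\Var\Psi_{m+1}'(X)\big).
\end{aligned}
\end{equation}
We shall show that this variance is $O(\Delta)$. As $\Psi'_{m+1}$ is bounded, conditioning on the absence of jumps changes the mean and the variance in \eqref{eq:ric} by $O(\Delta)$. In Steps 2 and 3 we therefore take $Y$ lognormal.

\emph{Step 2: a barrier.} Let $U=\log(p\cdot Y)$. By Jensen's inequality and Hoeffding's lemma, $0\le U-p\cdot\log Y\le\frac12\max_i|\log Y_i|^2$. Thus $U$ is within $C\Delta$ in $L^3$ of a centred Gaussian with variance in $[c\Delta,C\Delta]$. The decomposition with $\sigma_0$ shows that the density of $U$ is at least $c/\sqrt\Delta$ on $[-\sqrt\Delta,\sqrt\Delta]$. Both facts hold uniformly in $p$.

Let $U,U'$ be independent variables of this type, possibly with different weights. Define
\[
\Upsilon(l)=\frac{1-e^{-Ml}}{M}+a_0\min\{l,\sqrt\Delta\},\qquad l\ge0 .
\]
We claim that for suitable constants $a_0$ and $M$,
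\begin{equation}\label{eq:barrier}
E\,\Upsilon(|l+U-U'|)\le\Upsilon(l)-\Delta\qquad\text{whenever }\sqrt\Delta\le l\le1/M .
\end{equation}
Replacing $U-U'$ by a centred Gaussian $\mathsf g$ with variance in $[c\Delta,C\Delta]$ costs at most $C(1+a_0)\Delta$. Let $\Upsilon_0(y)$ equal $(1-e^{-My})/M$ for $y\ge0$ and $y$ for $y<0$. Then
\[
\Upsilon(|y|)\le\Upsilon_0(y)+a_0\sqrt\Delta+2(-y)_+-a_0\big(\sqrt\Delta-|y|\big)_+ .
\]
The function $\Upsilon_0$ is concave, and $\Upsilon_0''\le-Me^{-2}$ on $[l,l+\sqrt\Delta]$. So $E\Upsilon_0(l+\mathsf g)\le\Upsilon_0(l)-cM\Delta$.

The density $\mathsf p$ of $-(l+\mathsf g)$ satisfies $\mathsf p(y+k\sqrt\Delta/2)\le e^{-ck^2}\mathsf p(y)$ for $y,k\ge0$. Summing over intervals of length $\sqrt\Delta/2$ gives
\[
E(-l-\mathsf g)_+\le C\,E\big(\sqrt\Delta-|l+\mathsf g|\big)_+ .
\]
Take $a_0$ equal to twice this constant, and then $M$ large. This proves \eqref{eq:barrier}.

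\emph{Step 3: induction.} Put $\Gamma_m(a)=\Psi_m'(e^a)$, wherever the derivative exists. We show by backward induction that
\begin{equation}\label{eq:ind}
\exp\big(\vartheta[\Gamma_m(a)-\Gamma_m(a')]\big)\le1+A_1\sqrt\Delta+A_2\Upsilon(|a-a'|).
\end{equation}
The constants are chosen in the order $\vartheta$, $A_2$, $A_1$, and then $\Delta$ is taken small. In this step $C$ and $c$ do not depend on $A_1$ or $A_2$, whereas $O_A(\cdot)$ may. If $A_2$ is large, \eqref{eq:ind} holds for $m=N$ by hypothesis. It also holds for every $m$ when $|a-a'|\ge1/M$, because $\Gamma_m$ is bounded.

Assume \eqref{eq:ind} at $m+1$. It then holds for $\tilde\Gamma(a)=\Psi_{m+1}'(e^a+q_{m+1})$ too, since $a\mapsto\log(e^a+q_{m+1})$ is $1$-Lipschitz and $\Upsilon$ is increasing. Let $U,U'$ be independent and correspond to the optimal weights at wealth $e^a$ and $e^{a'}$. Put
\[
\Xi=\tilde\Gamma(a+U)-\tilde\Gamma(a'+U'),\qquad\delta\Gamma=\Gamma_m(a)-\Gamma_m(a').
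\]
By \eqref{eq:ric} and independence,
\begin{equation}\label{eq:diff}
\delta\Gamma\le E\Xi+C_3(\Delta+\Var\Xi).
\end{equation}
The induction hypothesis gives $\Var\Xi=O_A(\Delta)$ and $E|\Xi-E\Xi|^3=O_A(\Delta^{3/2})$. Set $\vartheta=4C_3$. We use $e^t\le1+2t$ on $[0,1]$, and $e^t\ge1+t+t^2/2+t^3/6$ on $\R$. For small $\Delta$ they give
\[
e^{\vartheta\delta\Gamma}\le e^{\vartheta E\Xi}\big(1+\tfrac12\vartheta^2\Var\Xi\big)+C\Delta\le Ee^{\vartheta\Xi}+C\Delta .
\]
If $\sqrt\Delta\le|a-a'|\le1/M$, the induction hypothesis and \eqref{eq:barrier} now give \eqref{eq:ind}, provided $A_2\ge C$.

Suppose instead that $|a-a'|<\sqrt\Delta$. The number $E\Xi$ does not depend on how $U$ and $U'$ are coupled. By the density bound in Step 2, they can be coupled so that $a+U=a'+U'$ with probability at least $c$. Since $\vartheta\Xi\le e^{\vartheta\Xi}-1$, the induction hypothesis gives
\[
\vartheta E\Xi\le\big((1-c)A_1+CA_2\big)\sqrt\Delta .
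\]
Take $A_1=2CA_2/c$. Then \eqref{eq:diff} yields $e^{\vartheta\delta\Gamma}\le1+(1-c/2)A_1\sqrt\Delta+O_A(\Delta)$, which implies \eqref{eq:ind} for small $\Delta$. This completes the induction.

With the constants now fixed, \eqref{eq:ind} gives
\begin{equation}\label{eq:osc}
|\Psi_m'(x)-\Psi_m'(x')|\le C\big(\sqrt\Delta+|\log(x/x')|\big).
\end{equation}
The variance in \eqref{eq:ric} is therefore $O(\Delta)$. As $Z_m$ is absolutely continuous in $x$, it is $C$-Lipschitz in $x$.

\emph{Step 4: dependence on time and on $\zeta$.} Put $\eta=|t_m-t_{m'}|^{1/2}+|\zeta-\zeta'|$. It suffices to prove
\begin{equation}\label{eq:time}
|Z_m(x,\zeta)-Z_{m'}(x,\zeta')|\le C(1+x)\sqrt\eta\qquad\text{for }x>0 .
\end{equation}
If $\eta<\Delta\le1$, then $m=m'$, and Proposition \ref{prop:Z} gives the bound $C\eta/\sqrt\Delta\le C\sqrt\eta$. So let $\eta\ge\Delta$.

For $j<k$, the solution started at $(j,x)$ satisfies $\Psi_j(x)=E\Psi_k(W_k)-\Delta\sum_{j\le i<k}E\,s(v_i)$. By Lemma \ref{lem:lin}(i), \eqref{eq:growth} and $q_i=O(\Delta)$, it follows that $|\Psi_j(x)-\Psi_k(x)|\le C(1+x)\sqrt{t_k-t_j}$. Hence
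\[
\psi(w)=\Psi_{m+1}(w+q_{m+1},\zeta)-\Psi_{m'+1}(w+q_{m'+1},\zeta')
\]
satisfies $|\psi(w)|\le C\eta(1+w)$. On $[w,w(1+\sqrt\eta)]$, the average of $\psi'$ is thus at most $C\sqrt\eta\,(1+1/w)$ in absolute value. Its oscillation there is at most $C\sqrt\eta$, by \eqref{eq:osc}. So $|\psi'(w)|\le C\sqrt\eta\,(1+1/w)$, and for $p\in\cZ$,
\[
\|\psi(x\,p\cdot Y)-\psi(x)\|_2\le C\sqrt\eta\,\big(x\|p\cdot R\|_2+\|\log(p\cdot Y)\|_2\big)\le C(1+x)\sqrt{\eta\Delta}.
\]
Let $p$ be the weights of $Z_{m'}(x,\zeta')$. This point solves the first equation in \eqref{eq:one} for $(m,\zeta)$ with right side $\mathsf e=\Delta^{-1}E[\psi(x\,p\cdot Y)R]$. The bounds on $\psi$ and \eqref{eq:mom} give $|\mathsf e|\le C(1+x)\sqrt\eta$. Now \eqref{eq:onestab} with $\delta x=0$ proves \eqref{eq:time}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:uniform}}

DSQ and MV are regular with $\kappa=0$ and with $L$ independent of $N$, and $\partial_w^2\Phi$ is constant. By Lemma \ref{lem:unif} we may take $\mu_m=A$. The dates in a fixed, sufficiently fine partition of $[0,T]$ then satisfy \eqref{eq:block} for every $N$, once empty blocks are discarded. So $K$ is bounded. Lemma \ref{lem:approx} gives $\varepsilon\le C\bar n^{-1/140}$. Take $\tau=\bar n^{-1/560}$. Theorem \ref{thm:main} and the sampling estimate in the proof of Lemma \ref{lem:reg} give $\sup_N\Err_n\le C\bar n^{-1/560}$.

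For the other three objectives, fix $\lambda$. The function $\partial_w^2\Phi_\lambda$ is smooth, and it is constant for large $w$ uniformly over $\zeta\in\cB$. So Lemma \ref{lem:unif} applies, and the same argument bounds $E[J^\lambda(\hat u,\hat\xi)-V^\lambda]$ by $C_\lambda\bar n^{-1/560}$, uniformly in $N$. The optimal $\xi$ can be taken to be zero or a quantile of terminal wealth, and so it is bounded uniformly in $N$. Lemma \ref{lem:reg} then gives
\[
\sup_N\Err_n\le C\lambda+C_\lambda\bar n^{-1/560},
\]
with $C$ independent of $\lambda$. Letting $\lambda_n\to0$ slowly enough completes the proof. \qed

\end{document}
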